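# Error Bounds for the Iterative Estimate of Throughput and Latency in Finite-Buffer Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-buffer networks are usually analyzed by treating each node as an isolated queue and solving a fixed-point system. The accuracy of this method is normally checked by simulation. We bound its throughput error for random routing on every acyclic network with Poisson links, using only the fixed point itself.

Let $H$ be the estimated mean number of relays a packet visits. If each link between relays has rate at most $\delta$ times the estimated traffic through either end, the relative error is at most $H\sqrt{2\delta}$, for any buffer sizes and any number of nodes. If all buffers have size at least $m$ and no link leads from a starving relay to a congested one, it is at most $4H/(m+1)$. We also obtain computable two-sided bounds on the occupancy distributions and the mean delay.

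The general bound is attained up to a constant factor on one family of networks. Links from starving to congested relays can make the estimate wrong by a factor proportional to the depth, for every buffer size, and no worse order is possible. For the slotted erasure model we prove that the fixed point exists and is unique. The throughput bound extends to that model, with an additional term, when few links succeed per epoch at each relay.

## I. Introduction

A relay with a finite buffer must sometimes refuse a packet, and the refusal affects the nodes upstream. The occupancies of all nodes are therefore dependent, and the exact Markov chain has exponentially many states. The standard remedy is decomposition. Each node is modeled as an isolated queue whose arrival rate and blocking probability are supplied by its neighbors, and the resulting equations are solved by iteration. The idea goes back to Hillier and Boling [3] and has been developed widely [4]–[6].

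Torabkhani, Vellambi and Fekri [1] constructed such an estimate for random routing in acyclic erasure networks with feedback. They used it to predict throughput and delay and to identify starving and congested nodes, and it agreed well with simulations of a 17-node network. They left open whether their equations have a solution, which is known for line networks [2]. The larger question is when the solution describes the network correctly.

Several lines of work come close to this question.

- Dallery and Frein [5] proved existence and uniqueness for decompositions of tandem queues. These results concern the equations rather than their error.
- The Markov reward approach of van Dijk and coauthors [7], [8] compares a queueing system with a tractable modification of it.
- Optimization programs give performance bounds without using the fixed point [9], [10].
- Mean-field theory gives steady-state errors of order $1/W$ for $W$ exchangeable objects. It assumes an exponentially stable fixed point, and its constants depend on the model [11]. The bounds of [12] allow heterogeneous objects but depend on the time horizon and the size of the local state space.
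- For loss networks, the Erlang fixed point is exact in certain limits with diverse routing [13].

We know of no error bound for a decomposition with blocking that covers general topologies and is uniform in the buffer sizes.

Theorem 1 gives such a bound for the continuous-time version of the model in [1]. It requires no symmetry, stability or mixing assumption, and it identifies two sources of accuracy: many small links, and large buffers. Large buffers help on every link except those leading from a starving relay to a congested one, and we show that this exception is real. Theorem 2 treats occupancy and delay.

The proof constructs a process that follows the true protocol except for occasional insertions and deletions of packets. In that process every relay has exactly its estimated distribution, and each inserted or deleted packet changes the number of deliveries by at most one. The latter fact comes from the basic coupling of attractive particle systems [14], [15], and plays the role of the bounded bias terms in [7], [8]. The new step is a construction that needs few insertions and deletions regardless of the buffer sizes.

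The results have two limitations. The bounds are conservative on small sparse networks with small buffers. Also, in the slotted model we prove existence and uniqueness for all erasure probabilities in $(0,1)$, but accuracy only when few links succeed per epoch at each relay. The particular simulation in [1] is therefore not covered.

Section II defines the models. Section III studies the estimate and introduces the comparison tool. Section IV proves the error bounds, and Section V gives worst-case networks.

## II. Problem Statement and Network Model

The network is an acyclic directed graph $G$ with a source $s$, a destination $d$, and $N$ relays, each lying on an $s$–$d$ path. Parallel links are allowed, and no link joins $s$ directly to $d$. Link $e$ has rate $c_e>0$, and relay $v$ has a buffer of size $m_v\ge1$. We write $E_v$ for the set of links incident with $v$, $D$ for the largest number of links on a path, and $\mathcal C$ for the min-cut under the rates $c_e$.

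The state $n$ lists the occupancies $n_v\in\{0,\dots,m_v\}$. Put
$$A_v=\mathbf 1\{n_v>0\},\qquad B_v=\mathbf 1\{n_v<m_v\},\qquad A_s=B_d=1 .$$
A link $(u,v)$ is *enabled* if $A_uB_v=1$.

**Continuous model.** Each link *rings* at the times of an independent Poisson process of rate $c_e$. A ring represents an unerased transmission opportunity, and moves one packet if the link is enabled. We use this model unless stated otherwise.

The empty state is reachable from every state, so the stationary law is unique. Let $T$ be the stationary throughput and let $Q=\mathbb E\sum_v n_v$. By Little's law, the mean time a packet spends in the relays is $L=Q/T$.

**Slotted model.** In each epoch, link $e$ is unerased with probability $c_e=1-\varepsilon_e\in(0,1)$, independently across links and epochs. We use only two properties of the protocol.

1. Packets are neither copied nor lost. They move only over unerased links, at most one per link per epoch.
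2. An unerased link that shares no relay with another unerased link moves a packet exactly when it is enabled.

The random routing scheme of [1] has both properties, however competing transmissions are resolved.

## III. Understanding the Iterative Estimate

### A. Isolated Nodes and the Fixed Point

Following [1], associate with each link an offered rate $\varrho_e$ and a blocking probability $q_e$. An isolated relay has arrival parameters $\lambda_e=\varrho_e$ on its incoming links and service parameters $\omega_e=c_e(1-q_e)$ on its outgoing links. Their sums are denoted by $\Lambda$ and $\Omega$. The relay returns an offer probability $o_e$ for each outgoing link and a blocking probability $p_e$ for each incoming link.

In the continuous model, the isolated relay is an $M/M/1/m$ queue with rates $\Lambda$ and $\Omega$. In steady state, $o_e=\Pr(n>0)$ and $p_e=\Pr(n=m)$.

In the slotted model, outgoing links become available independently with probabilities $\omega_e$. Departures reduce the occupancy from $n$ to $n^\dagger$. Packets then arrive independently with probabilities $\lambda_e$ and are stored while space remains. The formulas of [1] are the stationary expectations
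$$o_e=\mathbb E\min\Big\{1,\frac{n}{1+\xi_e}\Big\},\qquad 1-p_e=\mathbb E\min\Big\{1,\frac{m-n^\dagger}{1+\xi_e}\Big\}. \tag{1}$$
Here $\xi_e$ counts the other available outgoing links in the first formula, and the other arrivals in the second.

In both models the system to be solved is
$$\varrho_e=c_eo_e,\qquad q_e=p_e, \tag{2}$$
with $o_e=1$ on links leaving $s$ and $p_e=0$ on links entering $d$. An isolated relay accepts and releases packets at equal rates. Hence, at a solution, $\rho_e=\varrho_e(1-q_e)$ is an $s$–$d$ flow. Its value $\hat T$ is the throughput estimate.

**Proposition 1.** *In both models, (2) has exactly one solution. The iteration started from $q=0$, with $\varrho_e=c_e$ on source links and $\varrho_e=0$ elsewhere, converges monotonically to it.*

*Proof.* Raise some $\lambda_e$ and lower some $\omega_e$ at an isolated relay. Under the natural coupling, the occupancy and the number of arrivals can only rise, and the number of available outgoing links can only fall. Thus the right-hand side $F$ of (2) is nondecreasing in $(\varrho,q)$.

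A relay with $\Omega>0$ has $p_e<1$. Taking $\varrho=c$ and proceeding in reverse topological order gives numbers $q^*_e<1$ such that the box $0\le\varrho\le c$, $0\le q\le q^*$ contains all solutions and is preserved by $F$. On this box each isolated chain has a unique stationary law, so $F$ is continuous. The iteration therefore increases to the least solution $(\varrho,q)$. Forward induction shows that $\varrho>0$.

We next need strict monotonicity. If the positive parameters of a relay change in the direction above and at least one change is strict, every $o_e$ at that relay strictly increases. In continuous time this holds because $\Lambda/\Omega$ increases. In the slotted model, the coupled chains can reach $(0,0)$ from every state. From there they can reach $(0,1)$, either by an extra arrival in the second chain, or by a common arrival followed by an extra departure in the first. Thus $(0,1)$ has positive stationary probability, and (1) gives the claim.

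Let $(\varrho',q')\ge(\varrho,q)$ be another solution. Measured at $s$, its flow value is at most $\hat T$. Measured at $d$, it is at least $\hat T$. Hence $\varrho'_e=\varrho_e$ on every link entering $d$. By strict monotonicity, the tails of these links have identical parameters in both solutions, so $\varrho'=\varrho$ on their incoming links too. Continuing backwards reaches every relay. ∎

### B. Starving and Congested Nodes

In the continuous model, the estimated law of $n_v$ is
$$\nu_v(k)\propto r_v^{\,k}\quad(0\le k\le m_v),\qquad r_v=\Lambda_v/\Omega_v .$$
Put $a_v=1-\nu_v(0)$, $b_v=1-\nu_v(m_v)$ and $a_s=b_d=1$. Then $a_v=r_vb_v$. System (2) says exactly that
$$\rho_e=c_ea_ub_v,\qquad e=(u,v), \tag{3}$$
is conserved at every relay.

This solution is continuous in the rates, including when the rates of added links tend to zero. Indeed, forward induction bounds each $r_v$ away from zero and backward induction bounds it above. Every limit point solves the limiting system, whose solution is unique.

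Let $\rho_v$ be the estimated flow through $v$. The estimated mean number of relays visited by a packet is
$$H=\frac1{\hat T}\sum_v\rho_v\le D-1 .$$
Let $\hat Q$ be the sum of the means of the laws $\nu_v$. The delay estimate is $\hat Q/\hat T$.

Call $v$ *starving* if $r_v\le1$ and *congested* otherwise, and denote these sets of relays by $S$ and $K$. Define $\theta_v=1-b_v$ on $S$, $\theta_v=1-a_v$ on $K$, and $\theta_s=\theta_d=0$. Since $\theta_v$ is the smallest atom of $\nu_v$,
$$\theta_v\le\min\Big\{\frac1{m_v+1},\ e^{-m_v|\ln r_v|}\Big\}\le\frac12 . \tag{4}$$
A link from a starving relay to a congested relay is *uphill*. All other links are *regular*.

**Proposition 2.** *Both $T$ and $\hat T$ lie in $[\mathcal C/D,\ \mathcal C]$.*

*Proof.* Each is the value of the flow $c_e\Pr(e\text{ enabled})$, under the true law or under $\prod_v\nu_v$ respectively. This gives the upper bound.

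In any state, every $s$–$d$ path contains an enabled link, namely the one leaving its last node $u\neq d$ with $A_u=1$. Decomposing a maximum flow into paths gives $\sum_ec_e\Pr(e\text{ enabled})\ge\mathcal C$. This sum is at most $D$ times the flow value. ∎

### C. Edited Runs

An *edited run* is a process $y(t)$ that obeys every ring of the network, but may also have packets inserted or deleted at relays. Edits respect the buffer sizes and may occur at any time, including immediately after a ring. Its deliveries are the packets moved to $d$ by rings. Define
$$\Delta(x,y)=\sum_v(x_v-y_v)_+ .$$

**Lemma 1.** *A ring applied to both $x$ and $y$ does not increase $\Delta(x,y)$. It decreases $\Delta(x,y)$ by one if $x$ delivers a packet and $y$ does not.*

*Consequently, let a true run and an edited run have the same initial state and the same rings. The true run's deliveries exceed those of the edited run by at most the number of deleted packets, and fall short by at most the number of inserted packets.*

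*Proof.* Consider a ring on $(u,v)$. If both states move a packet, or neither does, $\Delta$ is unchanged.

Suppose only $x$ moves. If $y_u=0<x_u$, the term at $u$ falls by one and the term at $v$ rises by at most one. When $v=d$, this is the only possible case and there is no term at $v$. Otherwise $x_v<y_v=m_v$, so the term at $v$ stays zero and the term at $u$ does not rise.

Suppose only $y$ moves. If $x_u=0<y_u$, the term at $u$ stays zero and the term at $v$ does not rise. Otherwise $y_v<x_v=m_v$, so the term at $v$ falls by one and the term at $u$ rises by at most one.

For a true run $x$ and an edited run $y$, only deletions can increase $\Delta(x,y)$, and only insertions can increase $\Delta(y,x)$. Each edited packet contributes at most one. Both quantities start at zero and remain nonnegative, which proves the second statement. ∎

## IV. Accuracy of the Throughput and Average Delay Estimates

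### A. The Throughput Bound

For $e\in E_v$, let $w(e)$ be the end of $e$ other than $v$. Define $\Phi=\sum_v\Phi_v$, where
$$\Phi_v=\min\Bigg\{4\sum_{\substack{e\in E_v\\ \text{regular}}}\rho_e\theta_{w(e)},\ \ \Big(6\sum_{\substack{e\in E_v\\ \text{regular}}}\rho_e^2\,\theta_{w(e)}\Big)^{1/2}\Bigg\}+\Big(\sum_{\substack{e\in E_v\\ \text{uphill}}}c_e\rho_e\Big)^{1/2}. \tag{5}$$
Given the fixed point, $\Phi$ is computed in one pass over the links.

**Theorem 1.** *In the continuous model, for every acyclic network and all link rates and buffer sizes,*
$$|T-\hat T|\le\Phi/2 .$$

**Corollary 1.** *In the continuous model, the relative error $|T-\hat T|/\hat T$ has the following bounds.*

*(a) It is at most $H\sqrt{2\delta}$ if every link between relays satisfies $c_e\le\delta\rho_v$ at both ends $v$.*

*(b) It is at most $H\big(4\max_v\theta_v+\sqrt\delta/2\big)$ if every uphill link satisfies that condition. In particular, it is at most $4H/(m+1)$ if there are no uphill links and all $m_v\ge m$.*

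*(c) It is at most $D\sqrt{2c_*N/\mathcal C}$ if every link between relays has rate at most $c_*$.*

*Proof of the corollary.* Since $\theta\le1/2$ and $\rho_e\le c_e$, the Cauchy–Schwarz inequality gives
$$\Phi_v\le2\Big(\sum c_e\rho_e\Big)^{1/2},$$
where the sum runs over links joining $v$ to other relays. Also $\sum_{e\in E_v}\rho_e=2\rho_v$, and (a) follows.

The same inequality gives
$$\Phi/2\le\sum_v\sqrt{2c_*\rho_v}\le\sqrt{2c_*NH\hat T}.$$
Together with Proposition 2, this proves (c).

For (b), the first entries of the minima in (5) sum to at most $8\sum_v\theta_v\rho_v$. The uphill links at $v$ are either all incoming or all outgoing, so their term is at most $\sqrt\delta\,\rho_v$. ∎

Part (c) can be checked without solving (2). For example, take $k$ layers of $W$ relays, with consecutive layers fully connected by links with arbitrary rates in $[1/W,2/W]$. Join $s$ to each relay of the first layer, and each relay of the last layer to $d$, at rates at least one. The relative error is then at most $2(k+1)\sqrt{k/W}$ for every assignment of buffer sizes.

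### B. An Edited Run with the Estimated Distributions

**Proposition 3.** *There is an edited run that is a finite Markov chain with the following property. Under each of its stationary laws, $y_v$ has law $\nu_v$ for every relay $v$, and packets are inserted at rate at most $\Phi/2$ and deleted at rate at most $\Phi/2$.*

*Proof.* We first make each of the classes $S$ and $K$ evolve as a Markov chain of its own. We then make the product law stationary within each class. The two classes may remain dependent on each other. Throughout, $A_v$ and $B_v$ refer to $y$.

*Step 1: edits between the classes.* A *cross link* joins relays of different classes. Define
$$X_v=\sum_{\text{cross }e=(u,v)}c_eA_u,\qquad Z_v=\sum_{\text{cross }e=(v,w)}c_eB_w .$$
Let $\bar X_v$ and $\bar Z_v$ be the constants obtained by replacing $A_u$ by $a_u$ and $B_w$ by $b_w$. Make the following edits, evaluating all quantities just before the transition.

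- When a cross link $(u,v)$ moves a packet, delete that packet from $v$ with probability $(1-\bar X_v/X_v)_+$. Independently, insert a packet at $u$ with probability $(1-\bar Z_u/Z_u)_+$.
- At each relay $v$, insert a packet at rate $B_v(\bar X_v-X_v)_+$ and delete one at rate $A_v(\bar Z_v-Z_v)_+$.

Cross links and these edits together raise $y_v$ at rate exactly $B_v\bar X_v$ and lower it at rate exactly $A_v\bar Z_v$. Each such transition changes at most one coordinate in each class. Hence $y_S$ and $y_K$ are each Markov chains. The rate of these edits at $v$ is
$$B_v|X_v-\bar X_v|+A_v|Z_v-\bar Z_v| . \tag{6}$$

*Step 2: the defect of the product law.* Let $U$ be either class, and let $\mathcal G$ be the generator of $y_U$ after Step 1. In Steps 2 and 3, expectations are under $\nu_U=\prod_{v\in U}\nu_v$. Put
$$\alpha_v=A_v/a_v-1,\qquad\beta_v=B_v/b_v-1 .$$

Let $f$ be any function of $y_U$. Changing variables from the state before a move to the state after it shows that a link $e=(u,v)$ inside $U$ contributes
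$$c_e\,\mathbb E\Big[\Big(\frac{r_u}{r_v}B_uA_v-A_uB_v\Big)f\Big]=\rho_e\,\mathbb E\Big[\big((1+\beta_u)(1+\alpha_v)-(1+\alpha_u)(1+\beta_v)\big)f\Big]$$
to $\mathbb E\,\mathcal Gf$. A link $(u,v)$ entering $U$ acts at the constant rate $c_ea_u$ and contributes $\rho_e\mathbb E[(\alpha_v-\beta_v)f]$. A link $(u,v)$ leaving $U$ acts at the constant rate $c_eb_v$ and contributes $\rho_e\mathbb E[(\beta_u-\alpha_u)f]$.

Since $\rho$ is conserved, all linear terms cancel. What remains is
$$\mathbb E\,\mathcal Gf=\sum_{e=(u,v)\text{ inside }U}\rho_e\,\mathbb E\big[(\beta_u\alpha_v-\alpha_u\beta_v)f\big]. \tag{7}$$

*Step 3: edits within a class.* For $U=S$, write (7) as $\sum_{v\in S}\mathbb E[Y_v\alpha_vf]$, where
$$Y_v=\sum_{e=(u,v),\,u\in S}\rho_e\beta_u-\sum_{e=(v,w),\,w\in S}\rho_e\beta_w .$$
The variable $Y_v$ does not depend on $y_v$. Add the following edits.

- If $Y_v<0$ and $y_v=0$, then at rate $|Y_v|$ replace $y_v$ by a sample from $\nu_v$ conditioned to be positive.
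- If $Y_v>0$ and $y_v>0$, then at rate $Y_v(1-a_v)/a_v$ empty the buffer of $v$.

Fix the other coordinates, and let $J=\mathbb E[f\mid y_v>0]-f|_{y_v=0}$. Averaging over $y_v$ gives $\mathbb E[\alpha_vf]=(1-a_v)J$. For either sign of $Y_v$, the new edits contribute $-Y_v(1-a_v)J$ to the mean of the generator. They therefore cancel (7), so $\nu_S$ is stationary.

For either sign, the mean rate of edited packets is $|Y_v|$ times
$$(1-a_v)\,\mathbb E[y_v\mid y_v>0]=\frac{\sum_{k=1}^{m_v}kr_v^k}{\big(\sum_{i=0}^{m_v}r_v^i\big)\big(\sum_{j=1}^{m_v}r_v^j\big)}\le1 . \tag{8}$$
The inequality holds because, for $k\le m_v$, the power $r_v^k$ occurs $k$ times in the expanded denominator. This is why the cost does not grow with the buffer size.

For $U=K$, write (7) as $\sum_{v\in K}\mathbb E[Y_v\beta_vf]$, where
$$Y_v=\sum_{e=(v,w),\,w\in K}\rho_e\alpha_w-\sum_{e=(u,v),\,u\in K}\rho_e\alpha_u .$$
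Apply the same edits to the free space $m_v-y_v$, with $b_v$ in place of $a_v$. The free space is truncated geometric with ratio $1/r_v$, so the cancellation and (8) apply again.

These edits depend on and affect only their own class. Each class chain can reach its empty state from every state, so its stationary law is unique. Every stationary law of $y$ therefore has marginals $\nu_S$ and $\nu_K$.

*Step 4: counting the edits.* Fix a stationary law of $y$. By (6) and (8), the rate of edited packets at $v$ is at most
$$\mathbb E|Y_v|+\mathbb E\big[B_v|X_v-\bar X_v|\big]+\mathbb E\big[A_v|Z_v-\bar Z_v|\big]. \tag{9}$$
We may merge parallel links by adding their rates, which changes neither the process nor the estimate. Here, and in (5) and Corollary 1, parallel links between relays are understood to be merged in this way. Each of $Y_v$, $X_v-\bar X_v$ and $Z_v-\bar Z_v$ involves a single class, and is then a sum of independent centered variables.

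Let $v\in S$. For a starving neighbor $w$, we have $\mathbb E|\beta_w|=2\theta_w$ and $\operatorname{Var}\beta_w=\theta_w/(1-\theta_w)\le2\theta_w$. Summing over links to starving neighbors gives
$$\mathbb E|Y_v|\le\min\Big\{2\sum\rho_e\theta_w,\ \Big(2\sum\rho_e^2\theta_w\Big)^{1/2}\Big\}.$$

The links in $X_v$ come from congested relays $w$. They are regular, and $a_w,b_v\ge1/2$. The second term of (9) is at most
$$\mathbb E|X_v-\bar X_v|\le2\sum c_ea_w\theta_w\le4\sum\rho_e\theta_w .$$
By Cauchy–Schwarz, it is also at most
$$(b_v\operatorname{Var}X_v)^{1/2}=\Big(\sum\frac{\rho_e^2\theta_w}{a_wb_v}\Big)^{1/2}\le\Big(4\sum\rho_e^2\theta_w\Big)^{1/2}.$$

The links in $Z_v$ are the uphill links at $v$. The third term of (9) is at most
$$(a_v\operatorname{Var}Z_v)^{1/2}\le\Big(\sum c_e\rho_e\Big)^{1/2}.$$

Since $\sqrt{2P}+\sqrt{4P'}\le\sqrt{6(P+P')}$, expression (9) is at most $\Phi_v$. For $v\in K$, the same argument applies with $(A,a,\alpha,X)$ and $(B,b,\beta,Z)$ exchanged.

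The total rate of edited packets is thus at most $\Phi$. Because the marginals are $\nu_v$, rings bring packets from $s$ at rate $\hat T$ and deliver them to $d$ at rate $\hat T$. The total content is bounded, so insertions and deletions occur at equal rates. Each rate is at most $\Phi/2$. ∎

*Proof of Theorem 1.* Start the edited run in a stationary law. Start a true run in the same state, with the same rings. Their long-run expected delivery rates are $\hat T$ and $T$. Lemma 1 and Proposition 3 give $|T-\hat T|\le\Phi/2$. ∎

### C. Buffer Occupancies and Average Delay

To bound the occupancies, we solve (2) for two perturbed networks. Fix $z>0$. Form $G^+$ by adding a link $(s,v)$ of rate $zm_v$ for every relay $v$. Form $G^-$ by adding a link $(v,d)$ of that rate instead. Let $\nu_v^\pm$, $\hat Q^\pm$ and $\Phi^\pm$ refer to these networks.

**Theorem 2.** *In the continuous model there are numbers $\eta_v^\pm\ge0$ with $\sum_vm_v\eta_v^\pm\le\Phi^\pm/(2z)$ such that, for all $v$ and $k$,*
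$$\nu_v^-([k,m_v])-\eta_v^-\ \le\ \Pr(n_v\ge k)\ \le\ \nu_v^+([k,m_v])+\eta_v^+ .$$
*If $\Phi<2\hat T$, the mean delay satisfies*
$$\frac{\hat Q^--\Phi^-/(2z)}{\hat T+\Phi/2}\ \le\ L\ \le\ \frac{\hat Q^++\Phi^+/(2z)}{\hat T-\Phi/2}.$$

*Proof.* Let $x$ be a true run of $G$, and let $y$ be the edited run of Proposition 3 for $G^+$. Use the same rings on common links, and take a stationary law of the pair.

Common rings do not increase $\Delta(x,y)$. A ring on the added link $(s,v)$ affects only $y$. It never increases $\Delta(x,y)$, and it decreases it by one whenever $x_v>y_v$. Only deletions can increase $\Delta(x,y)$, so stationarity gives
$$\sum_vzm_v\Pr(x_v>y_v)\le\Phi^+/2 .$$
Taking $\eta_v^+=\Pr(x_v>y_v)$ proves the upper bound. The lower bound follows in the same way from $G^-$ and $\Delta(y,x)$.

Summing over $k=1,\dots,m_v$ and over $v$ bounds $Q$. Theorem 1 and $L=Q/T$ complete the proof. ∎

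As an application, let $G_W$ contain $W$ copies of each relay of $G$. Replace each link $e$ between relays by all $W^2$ links between their copies, each of rate $c_e/W$. Replace each link at $s$ or $d$ by $W$ links of its original rate, one per copy.

The fixed point of $G_W$ repeats that of $G$ on each copy. For fixed $z$, the proof of Corollary 1(c) shows that $\Phi$ and $\Phi^\pm$ are $O(\sqrt W)$. All copies of a relay have the same true law by symmetry. Letting $W\to\infty$ and then $z\to0$ shows that the throughput divided by $W$, every occupancy distribution, and the mean delay all converge to the estimates for $G$.

### D. The Slotted Erasure Model

Consider a slotted network with no parallel links between relays. Let $\gamma_v=\sum_{e\in E_v}c_e$ be the mean number of unerased links at relay $v$ per epoch, and put $\gamma_s=\gamma_d=0$. Let $T^{\rm sl}$ be any limit point of the expected number of deliveries per epoch, and let $\hat T^{\rm sl}$ be the estimate of [1]. Compute $\Phi$ from the slotted solution, using its flow $\rho$ and the laws $\nu_v$ with ratios $r_v=\Lambda_v/\Omega_v$.

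**Theorem 3.** *There are absolute constants $\gamma_0,C_0>0$ such that, if all $\gamma_v\le\gamma_0$, then*
$$|T^{\rm sl}-\hat T^{\rm sl}|\le\Phi+C_0\sum_v\gamma_v^2 .$$

*Proof.* Write $T(c)$ for the continuous throughput with rates $c$. All implied constants below are absolute.

*The true networks.* In each epoch, couple the Poisson number $N_e$ of rings with the indicator $I_e$ that $e$ is unerased, so that $I_e=1$ whenever $N_e\ge1$. Starting from the slotted state, follow the rings for one epoch, and then edit the result into the next slotted state.

Call $e$ *clean* if $N_e=I_e=1$ and every other link sharing a relay with $e$ is erased. Both models move the same number of packets over a clean link. On any other link the numbers differ by at most $\max(N_e,I_e)$. The expected sum of these differences is at most
$$\sum_e\Big(\tfrac32c_e^2+c_e\sum_{\substack{f\ne e\\ f\text{ shares a relay with }e}}c_f\Big)\le\tfrac32\sum_v\gamma_v^2 .$$
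Each unit of difference accounts for at most one insertion, one deletion and one delivery. Lemma 1 gives $|T^{\rm sl}-T(c)|=O(\sum_v\gamma_v^2)$.

Similarly, two continuous networks with rates $c$ and $c'$ can share rings at rates $\min(c_e,c'_e)$. Treating the remaining rings by edits gives
$$|T(c)-T(c')|\le2\sum_e|c_e-c_e'| . \tag{10}$$

*The estimates.* Consider an isolated slotted relay $v$, so that $\Lambda+\Omega\le\gamma_v$. Put $\bar a=\Pr(n>0)$ and $\bar b=\Pr(n^\dagger<m)$. By (1),
$$o_e=\bar a(1+O(\gamma_v)),\qquad1-p_e=\bar b(1+O(\gamma_v)).$$
Thus $\Omega\bar a$ and $\Lambda\bar b$ both equal $\rho_v(1+O(\gamma_v))$.

Let $\phi_k=\nu_v(\{0,\dots,m-k-1\})$, so that $\phi_m=0$ and $\phi_{-1}=1$. Since $\Lambda\nu_v(j)=\Omega\nu_v(j+1)$,
$$\Lambda\phi_k+\Omega(1-\phi_{k-1})=\Omega a_v=\Lambda b_v\qquad(0\le k\le m). \tag{11}$$

Process packets one at a time. Award $\phi_k$ for each step $k\to k+1$, and $1-\phi_k$ for each step $k+1\to k$. Upward and downward steps pair off, so the mean award per epoch is $\rho_v$.

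Given $n$, departures earn $\Omega(1-\phi_{n-1})+O(\Omega^2\mathbf 1\{n>0\})$ in expectation. Given $n^\dagger$, arrivals earn $\Lambda\phi_{n^\dagger}+O(\Lambda^2\mathbf 1\{n^\dagger<m\})$. Also $\Pr(n^\dagger\ne n)\le\Omega\bar a$. By (11),
$$\rho_v=\Omega a_v+O(\Omega^2\bar a+\Lambda^2\bar b+\Lambda\Omega\bar a)=\Omega a_v+O(\gamma_v\rho_v).$$
For small $\gamma_0$, it follows that $a_v=\bar a(1+O(\gamma_v))$ and $b_v=\bar b(1+O(\gamma_v))$.

The slotted flow on $e=(u,v)$ can therefore be written as
$$\rho_e=c_e'a_ub_v,\qquad c'_e=c_e(1+O(\gamma_u+\gamma_v)).$$
This flow is conserved. By (3), it is exactly the continuous estimate for the rates $c'$. For small $\gamma_0$ we have $c'\le4c$, so Theorem 1 gives $|T(c')-\hat T^{\rm sl}|\le\Phi$. Finally, $\sum_e|c_e-c'_e|=O(\sum_v\gamma_v^2)$, and (10) completes the proof. ∎

If all success probabilities are multiplied by an epoch length $\tau\to0$, the throughput has order $\tau$ and the additional term has order $\tau^2$.

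## V. Worst-Case Networks

### A. Uphill Links

Proposition 2 shows that the estimate is never wrong by more than a factor $D$. Uphill links make this order attainable, however large the buffers are.

**Proposition 4.** *For every $m\ge1$ and $k\ge3$, there is a continuous network with all buffers of size $m$ and depth $D=2k+1$ for which*
$$\hat T\le2,\qquad T\ge(k-1)/5 .$$

*Proof.* Choose $r<1$ so that the truncated geometric law with ratio $r$ is nonempty with probability $a=1/k$. Let $b\ge1-a$ be its probability of not being full. Then $b^2>a$.

Take relays $u_1,v_1,\dots,u_k,v_k$ with the following links:

- $(u_i,d)$ and $(s,v_i)$ for all $i$, and $(v_i,u_{i+1})$ for $i<k$, each of rate $1$;
- $(s,u_1)$ and $(v_k,d)$, each of rate $b$;
- $(u_i,v_i)$ for all $i$, each of rate $(b^2-a)/a^2$.

With $r_{u_i}=r$ and $r_{v_i}=1/r$, formula (3) gives inflow and outflow $b^2$ at every relay. This is therefore the fixed point, and $\hat T=ka+b^2\le2$. The uphill links are exactly the links $(u_i,v_i)$.

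In the true network, put $P_i=\Pr(u_i\text{ nonempty})$ and $P'_i=\Pr(v_i\text{ not full})$. Measuring flow at $d$ and at $s$ gives $\sum_iP_i\le T$ and $\sum_iP_i'\le T$.

Fix $i\ge2$. When $u_i$ is empty and both $v_{i-1}$ and $v_i$ are full, the sum $n_{u_i}+n_{v_i}$ rises from $m$ to $m+1$ at rate one. It falls from $m+1$ to $m$ at rate at most two, and it can equal $m+1$ only if $u_i$ is nonempty. Upward and downward crossings balance, so
$$1-P_i-P_i'-P'_{i-1}\le2P_i .$$
Summing over $i$ gives $k-1\le5T$. ∎

### B. Tightness of the Error Bound

The next family has no uphill links, and its relative error tends to zero at exactly the order allowed by Theorem 1. Here the estimate is too large, whereas in Proposition 4 it was too small.

**Proposition 5.** *There are continuous networks with $W+1$ relays and depth three such that, as $W\to\infty$,*
$$\hat T\sim W/2,\qquad\Phi=O(\sqrt W),\qquad\hat T-T\ge c\sqrt W$$
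*for an absolute constant $c>0$.*

*Proof.* Take $W$ relays with unit buffers. Each receives from $s$ at rate one and sends to a common hub at rate one. The hub sends to $d$ at rate $W/2$. Put $w=\sqrt W$, and give the hub a buffer of size $M=\lceil\kappa w\rceil$, where $\kappa\ge1$ is a constant chosen below.

*The estimate.* Let $r,a,b$ refer to the hub. Each unit relay has ratio $1/b>1$, so there are no uphill links. The hub has $r=2/(1+b)$, whence $1-a=r-1$. Also $1-a=(r-1)/(r^{M+1}-1)$, so $r^{M+1}=2$. For large $M$,
$$\frac W2-\hat T=\frac W2\big(2^{1/(M+1)}-1\big)<0.35\,\frac WM . \tag{12}$$
Using the second entry of the minimum in (5) at the hub, and the first entry elsewhere, gives $\Phi\le w+2W/M=O(w)$.

*The true network.* Let $j$ be the hub occupancy, and let $W/2+g$ be the number of nonempty unit relays. Define
$$I=\tfrac W2\,\mathbf 1\{j=0\},\qquad R=\big(\tfrac W2+g\big)\mathbf 1\{j=M\},\qquad\ell=\mathbb EI=\tfrac W2-T .$$

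The function $j+g/2$ changes by $1/2$, $1/2$ and $-1$ at injections, transfers and deliveries respectively. Its drift is $I-R/2$, so $\mathbb ER=2\ell$. Each type of transition has stationary rate $T$. Stationarity of $(j+g/2)^2$ therefore gives
$$\tfrac34T=M\ell+\tfrac14\mathbb E[gR]-\tfrac12\mathbb E[gI]. \tag{13}$$

To bound the last two terms, consider a function $\psi$ of the state whose jumps have size at most two. Suppose that, wherever $\psi>0$, its drift is at most $-\psi/2+w-P$ for some function $P\ge0$. For a jump $h$,
$$(\psi+h)_+^3-\psi_+^3\le3\psi_+^2h+12(\psi_++2).$$
The total jump rate is at most $3W/2$, so stationarity gives
$$\mathbb E[\psi_+^2P]\le\sup_{t\ge0}\big(-t^3/2+wt^2+6W(t+2)\big)=O(w^3). \tag{14}$$

First take $\psi=-(g+j)$. Its drift is $g-I\le-\psi-I$, and it equals $-g$ when $j=0$. Hence $\mathbb E[(-g)_+^2I]=O(w^3)$.

Next put $\sigma_i=\frac32\big(1-(M-i)/w\big)_+$ and take $\psi=g-\sum_{i=j}^{M-1}\sigma_i$. Since $\sigma_{-1}=0$ and $\sigma_M=3/2$, its drift is
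$$-(2-\sigma_j)g+\tfrac W2(\sigma_j-\sigma_{j-1})-R/2 .$$
Where $\psi>0$, we have $g\ge\psi$, and this drift is at most $-\psi/2+w-R/2$. Also $\psi=g$ when $j=M$. Hence $\mathbb E[g_+^2R]=O(w^3)$.

Applying Cauchy–Schwarz in (13) now yields
$$\tfrac38W\le\big(M+\tfrac34\big)\ell+O\big(\sqrt{\ell w^3}\big),$$
with a constant independent of $\kappa$. If $\ell\le0.36\,W/M$, the right side is at most $\big(0.36+O(\kappa^{-1/2})+o(1)\big)W$. This is impossible for a sufficiently large fixed $\kappa$ and all large $W$. Thus $\ell>0.36\,W/M$, and (12) gives $\hat T-T>0.01\,W/M$. ∎

## References

[1] N. Torabkhani, B. N. Vellambi and F. Fekri, "Throughput and latency of acyclic erasure networks with feedback in a finite buffer regime," arXiv:1012.2621, 2010.

[2] B. N. Vellambi, N. Torabkhani and F. Fekri, "Throughput and latency in finite-buffer line networks," arXiv:1012.2628, 2010.

[3] F. S. Hillier and R. W. Boling, "Finite queues in series with exponential or Erlang service times: a numerical approach," *Operations Research*, vol. 15, 1967.

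[4] S. B. Gershwin, "An efficient decomposition method for the approximate evaluation of tandem queues with finite storage space and blocking," *Operations Research*, vol. 35, 1987.

[5] Y. Dallery and Y. Frein, "On decomposition methods for tandem queueing networks with blocking," *Operations Research*, vol. 41, 1993.

[6] H. S. Lee, A. Bouhchouch, Y. Dallery and Y. Frein, "Performance evaluation of open queueing networks with arbitrary configuration and finite buffers," *Annals of Operations Research*, vol. 79, 1998.

[7] N. M. van Dijk and M. L. Puterman, "Perturbation theory for Markov reward processes with applications to queueing systems," *Advances in Applied Probability*, vol. 20, 1988.

[8] N. M. van Dijk and B. F. Lamond, "Simple bounds for finite single-server exponential tandem queues," *Operations Research*, vol. 36, 1988.

[9] S. Kumar, R. Srikant and P. R. Kumar, "Bounding blocking probabilities and throughput in queueing networks with buffer capacity constraints," *Queueing Systems*, vol. 28, 1998.

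[10] G. Casale, V. De Nitto Personé and E. Smirni, "QRF: an optimization-based framework for evaluating complex stochastic networks," *ACM Transactions on Modeling and Computer Simulation*, 2016.

[11] N. Gast, "Expected values estimated via mean-field approximation are 1/N-accurate," *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, vol. 1, 2017.

[12] S. Allmeier and N. Gast, "Mean field and refined mean field approximations for heterogeneous systems: it works!," arXiv:2111.01594, 2021.

[13] F. P. Kelly, "Loss networks," *Annals of Applied Probability*, vol. 1, 1991.

[14] T. M. Liggett, "Coupling the simple exclusion process," *Annals of Probability*, vol. 4, 1976.

[15] C. Cocozza-Thivent, "Processus des misanthropes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 70, 1985.
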